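# Hard Thresholding Pursuit Adapted to a Dictionary Need Not Converge, However Small the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an orthonormal basis, and under a restricted isometry condition, hard thresholding pursuit with a small enough step size converges for every input. Foucart expressed doubt that this extends to redundant tight frames. We show that it fails for spikes and sines, and for most random tight frames of redundancy at least two and sufficiently large dimension. For every measurement matrix with a small restricted isometry constant adapted to the frame, and for every step size with at most one exception, an open set of inputs leads to a cycle. We then determine how long cycles can be. For large sparsity $s$, dimension $n\ge s^3$, and step sizes bounded away from one, a single tight frame of $N=2n$ vectors and a single compressible signal force a period of at least $2^{cs}$ for all matrices with a small restricted isometry constant. When this constant is at most a small multiple of $1/\sqrt{\ln N}$, a period of at least $N^{cs}$ can be forced, which is optimal up to the value of $c$.

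*Key words and phrases:* compressive sensing, hard thresholding pursuit, tight frames, restricted isometry property adapted to a dictionary, cycles, expander codes.

*AMS classification:* 42C15, 65K10, 94A12.

## 1 Introduction

Let $D\in\mathbb C^{n\times N}$ be a tight frame, so that $DD^*=I$, with columns, or atoms, $d_1,\dots,d_N$. A signal $f\in\mathbb C^n$ is observed through $y=Af+e\in\mathbb C^m$. Following [4], we write $\delta_t^D$ for the least $\delta$ such that $\big|\|Ag\|_2^2-\|g\|_2^2\big|\le\delta\|g\|_2^2$ whenever $g$ is $t$-synthesis-sparse, i.e., a combination of $t$ atoms. By [6, Lemma 2],

$$|\langle g,(A^*A-I)h\rangle|\le\delta_t^D\|g\|_2\|h\|_2\quad\text{if $g$ and $h$ together involve at most $t$ atoms.}\tag{1}$$

The hard thresholding pursuit algorithm of [6] starts from $f^0=0$ and iterates

$$\text{(HTP)}\qquad\begin{cases}g^k=f^k+\mu A^*(y-Af^k),\\ S^{k+1}=\text{a set of $2s$ indices where $|D^*g^k|$ is largest},\\ f^{k+1}=\operatorname{argmin}\big\{\|y-Ag\|_2:\ g\in\operatorname{span}\{d_j,\ j\in S^{k+1}\}\big\}.\end{cases}$$

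With a fixed rule for ties, the sequence $(f^k)$ is eventually periodic, with period at most $\binom N{2s}\le N^{2s}$. For $\mu\in(1/2,3/2)$ and $\delta_{6s}^D$ small, [6, Corollary 7] states that every element $f^\flat$ of the cycle obeys

$$\|f-f^\flat\|_2\le C\Big(\frac{\sigma_s(D^*f)_1}{\sqrt s}+\|e\|_2\Big),\tag{2}$$

where $\sigma_s(\cdot)_1$ is the error of best $s$-term approximation in $\ell_1$.

More is known for $D=I$. Under a restricted isometry condition, a suitable $\mu<1$ makes the algorithm converge for every $y$, so the stopping criterion $S^{k+1}=S^k$ is always met [5]. Whether this persists for dictionaries was left open in [6], where numerical experiments are said to point the other way. Our first result gives a negative answer for two standard kinds of frames.

**Theorem 1.** *Let $2\le s\le n/4$, and let $D$ be one of the following.*

- *The frame $[I\ \ F]/\sqrt2$, where $F$ is the unitary Fourier matrix and $n\ge10^4$.*
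- *The first $n$ rows of a uniformly random $N\times N$ orthogonal matrix, where $N\ge2n$ and $n\ge C\ln N$. In this case the conclusions hold with probability at least $1-CN^{-c}$ over $D$.*

*For every $A$ with $\delta_{2s+1}^D\le1/100$ and every $\mu>0$, with at most one exceptional $\mu$ for each $A$, there is an open set of inputs $y$ for which (HTP) ends up alternating between two distinct signals. This set contains $Af$ for some $2s$-synthesis-sparse $f$. If $m\ge4s+2$, the matrices $A$ that have an exceptional $\mu$ form a null set, both in $\mathbb R^{m\times n}$ and in $\mathbb C^{m\times n}$.*

One exception must be allowed, since the algorithm stops at once when $A=I$ and $\mu=1$. For Gaussian matrices there is almost surely none.

One could still hope to detect a cycle after a few iterations. The second result excludes this, and it allows the step size to vary with $k$.

**Theorem 2.** *For each $\varepsilon\in(0,1)$, there are $c_\varepsilon,s_\varepsilon>0$ with the following property. Let $s\ge s_\varepsilon$, let $n\ge s^3$, let $q$ be an integer with $1\le q\le\frac14\log_2n$, and put $\delta=c_\varepsilon/\sqrt q$. There exist a tight frame $D\in\mathbb R^{n\times2n}$ and a nonzero $f\in\mathbb R^n$ with $\sigma_s(D^*f)_1/\sqrt s\le\varepsilon\|f\|_2$ such that the iterates of (HTP) satisfy*

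$$\|f^k-f^{k'}\|_2>\delta\|f\|_2\qquad\text{whenever }1\le k<k'\le k+2^{cqs}.$$

*This holds for every $A$ with $\delta_{6s}^D\le\delta$, every $e$ with $\|e\|_2\le\delta\|f\|_2$, all step sizes $\mu_k>0$ with $|1-\mu_k|\ge\varepsilon\mu_k$, and every way of breaking ties.*

The choice $q=1$ covers, with overwhelming probability, subgaussian matrices with $m\ge C_\varepsilon s\ln(eN/s)$ rows. The largest $q$ covers those with $m\ge C_\varepsilon s\ln^2N$ rows and gives a period of at least $N^{cs}$. So, for any fixed $\mu\neq1$ and for $N=2n\ge2s^3$ with $s$ large, the worst-case period under the hypotheses of [6, Corollary 7] is $N^{\Theta(s)}$.

The two theorems are complementary. The first concerns common frames, but its signals are not compressible in the analysis sense. The second concerns compressible signals, but its frame is highly coherent and built for the purpose. Neither contradicts (2).

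Throughout, $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless a dependence is indicated. Section 2 proves Theorem 1. Section 3 constructs a circuit that counts in spite of faults, and Section 4 proves Theorem 2 by making (HTP) run it. Section 5 records a stopping rule that does work.

## 2 Cycles of Period Two

The mechanism is already visible for $n=3$, $N=4$, $s=1$, and $A=I$. Let $D^*D$ be the orthogonal projection onto $(-1,3,3,1)^\perp$, and let $D^*y=(13,2,2,1)$. If $S^k=\{1,2\}$, then $D^*f^k=(13,2,2.1,0.7)$. Since $g^k=(1-\mu)f^k+\mu y$, every $\mu\in(0,1)$ gives $S^{k+1}=\{1,3\}$, and by symmetry $S^{k+2}=\{1,2\}$. Two atoms compete for the last place, and each looks better while it is left out. The next lemma shows that this happens near any nondegenerate tie.

**Lemma 3.** *Let $f_0\in\operatorname{span}\{d_1,d_2\}$, let $T\supseteq\{1,2\}$ have size $2s-1$, and let $i,j\notin T$ be distinct. Assume that:*

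*(a) the atoms indexed by $T\cup\{i,j\}$ are linearly independent;*

*(b) the entries $i$ and $j$ of $|D^*f_0|$ are equal and nonzero, smaller than those on $T$, and larger than all others;*

*(c) the function $\psi(g)=|\langle g,d_j\rangle|-|\langle g,d_i\rangle|$ has a nonzero derivative at $f_0$ in some direction of $\operatorname{span}\{d_1,d_2\}$.*

*Then the conclusions of Theorem 1 hold for all matrices $A$ such that $\delta^D_{2s+1}<1$ and*

*(d) the first two entries of $|D^*A^*Af_0|$ exceed all others.*

*Proof.* Multiplying atoms by unimodular scalars does not affect (HTP), so we may assume that $\langle f_0,d_i\rangle$ and $\langle f_0,d_j\rangle$ are positive. The derivative of $\psi$ at $f_0$ is then $\operatorname{Re}\langle\cdot,v\rangle$, where $v=d_j-d_i$.

Let $V_T$ and $V$ be spanned by the atoms in $T$ and in $T\cup\{i,j\}$. Let $B$ be the compression of $A^*A$ to $V$, which is positive definite. Call $\mu$ exceptional if $\mu v-B^{-1}v\in V_T$. Since $v\notin V_T$, at most one $\mu$ is exceptional. Fix any other $\mu$.

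Let $p_j$ be $d_j$ minus its $B$-orthogonal projection onto $V_T+\mathbb Cd_i$, and define $p_i$ symmetrically. These two vectors span the $B$-orthogonal complement of $V_T$ in $V$. Hence

$$\langle(\mu A^*A-I)p,v\rangle=\langle Bp,\mu v-B^{-1}v\rangle$$

is nonzero for $p=p_i$ or $p=p_j$, say for $p_j$. Choose a scalar $\beta$, and then, using (c), a vector $f'\in\beta d_j+V_T$, such that

$$\operatorname{Re}\langle\beta(\mu A^*A-I)p_j,v\rangle=2,\qquad\operatorname{Re}\langle f',v\rangle=-1.$$

Take $f=f_0+tf'$ and $y=Af$, with $t>0$ small.

By (d), $S^1$ contains $1$ and $2$. Whenever $S^k$ contains $1$ and $2$, both $f^k$ and $g^k$ equal $f_0+O(t)$. By (b), $S^{k+1}$ is then $T\cup\{j\}$ if $\psi(g^k)>0$, is $T\cup\{i\}$ if $\psi(g^k)<0$, and is one of the two in any case. Now:

- If $S^k=T\cup\{j\}$, then $g^k=f^k=f$, so $\psi(g^k)=-t+o(t)<0$.
- If $S^k=T\cup\{i\}$, then $f-f^k=t\beta p_j$ and $g^k=f+t\beta(\mu A^*A-I)p_j$, so $\psi(g^k)=t+o(t)>0$.

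The iterates therefore alternate between $f$ and $f-t\beta p_j$. Only finitely many strict inequalities were used, so the alternation persists for nearby $y$.

For the last assertion, take a nonzero $w\in V$ orthogonal to $V_T$ and to $v$. An exceptional $\mu$ forces $\langle\operatorname{adj}(B)v,w\rangle=0$, which is a polynomial equation in the real and imaginary parts of $A$. It suffices to violate it with one real $A$.

The space $V$ lies in the complexification of a real space of dimension at most $4s+2\le m$. So $B$ can be the compression of $I+tH$, for any real symmetric $H$ and small $t$. In that case $\langle B^{-1}v,w\rangle=-t\langle Hv,w\rangle+O(t^2)$. Some $H$ gives $\langle Hv,w\rangle\ne0$, because the rank-one matrix $vw^*$ cannot be antisymmetric. □

*Proof of Theorem 1.* Put $G=D^*D$ and $\nu=n/N$. The bound

$$\max_{a,b}|(G-\nu I)_{ab}|\le\nu/100\tag{3}$$

holds for the first frame. It holds for the second with probability at least $1-1/N$, by concentration on the sphere and polarization. By (1) and (3), the entries of $D^*A^*AD-\nu I$ have modulus at most $0.0201\nu$. So if $f_0=\alpha d_1+\beta d_2$ with $\alpha,\beta\in[1,8]$, the first two entries of $|D^*A^*Af_0|$ exceed $0.67\nu$ and the others are below $0.33\nu$. This gives (d), and the same bounds apply to $|D^*f_0|$. It remains to arrange (a)–(c).

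*Spikes and sines.* Let $d_1,d_2$ be adjacent spikes and $f_0=d_1+d_2$. At frequency $k$, the coefficient of $d_1+e^{\mathrm i\vartheta}d_2$ has modulus $|\cos(\vartheta/2-\pi k/n)|/\sqrt n$. Let $T$ consist of the two spikes and the frequencies $|k|\le s-2$, and let $i,j$ be the frequencies $\pm(s-1)$. Then (b) holds, and differentiating in $\vartheta$ gives (c). A nonzero trigonometric polynomial of degree at most $s-1$ cannot vanish at $n-2$ points, which gives (a).

*Random frames.* Split the first two columns of $G$ into the top $2\times2$ block $G_0$ and the remaining block $G_1$. Condition on a value of $G_0$ compatible with (3). The law of $G_1$ is invariant under left multiplication by orthogonal matrices. Moreover, since $\nu\le1/2$, the matrix $G_1^*G_1=G_0-G_0^2$ has condition number at most $1.02/0.98$.

In particular, the range of $G_1$ is distributed as that of a Gaussian $(N-2)\times2$ matrix. Thus, almost surely, no relation $x_a=\pm x_b$ with $a<b$ holds on the whole range, and no nonzero vector in the range satisfies two such relations.

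Consider $\xi=G_1(8,1)^\top$ and $\xi'=G_1(1,8)^\top$. The cosine of their angle has modulus at most $(16/65+0.02)/0.98<0.28$. By rotation invariance, their directions can be realized as those of $\gamma$ and $\gamma'+\lambda\gamma$, where $\gamma,\gamma'$ are independent standard Gaussian vectors and $\lambda$ is chosen to produce the right angle. Let $U$ index the $2s-2$ largest entries of $|\gamma|$, and let $a$ index the largest one. With probability at least $1-CN^{-c}$,

$$|\lambda|\le\tfrac13,\qquad\|\gamma\|_\infty\le1.5\sqrt{\ln N},\qquad|\gamma'_a|\le0.2\sqrt{\ln N},\qquad\max_{b\notin U}|\gamma'_b|\ge1.3\sqrt{\ln N}.$$

Then $|\xi'_b|>|\xi'_a|$ for some $b\notin U$. So the set of $2s-2$ largest moduli changes somewhere on the segment from $\xi$ to $\xi'$. At such a point, exactly one relation $x_i=\pm x_j$ holds, and the corresponding $f_0$ satisfies (b) and (c). Finally, (a) holds because any $n$ atoms are almost surely independent. □

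## 3 A Counter That Tolerates Faults

A matrix with restricted isometry constant $\delta$ can upset about $\delta^2s$ of the choices made in each iteration. A long cycle that exists for all such matrices must therefore correct errors as it goes.

Computing under faults is a well-studied subject, see [12] and, for adversarial faults, [1, 14]. Long noise-resistant cycles of Hopfield networks are studied in [10]. We need a version that fits the operations available to (HTP), and we give it in full. It uses the expander codes of [11] with the decoder of [13]. The way bits are read resembles the folding step of [2].

A *cyclic circuit* has layers indexed by $\mathbb Z/L\mathbb Z$, with $L\ge2$. Each wire of layer $\ell$ runs from one gate of layer $\ell-1$ to one gate of layer $\ell$, and is either active or inactive. There are two kinds of gates.

- A *NOT gate* has at most one input and at most three outputs. Its outputs should all be active if it has no active input, and all inactive otherwise.
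- A *switch* has up to two control inputs, with distinct labels in $\{0,1\}$, and any number of data inputs, each labelled $0$ or $1$. Each data input $j$ comes with a set $O(j)$ of at most three outputs of the switch. Suppose that at most one control is active and that at most one data input of each label is active. Then the set of active outputs should be $O(j)$ if an active data input $j$ has the label of an active control, and should be empty if there is no such $j$. Nothing is required in other cases.

A NOT gate without input is a constant, and a switch with one control and one data input of the same label is an AND gate. So any Boolean map of bounded size is computed by a layered circuit of bounded size.

Fix an initial set $X^{\rm in}$ of wires of layer $1$. A *run with $\varphi$ faults* is a sequence $(X^k)_{k\ge1}$, where $X^k$ is the set of active wires of layer $k$, such that $|X^1\triangle X^{\rm in}|\le\varphi$ and at most $\varphi$ gates misbehave at each time.

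**Proposition 4.** *There is an absolute constant $\theta>0$ such that, for all $s\ge C$ and $q\ge1$, there exist a cyclic circuit, an initial set, and an integer $P\ge2^{cqs}$ with these properties.*

- *There are $L\le Cq^2s\ln s$ layers, each with at most $s/100$ gates and $C2^qs$ wires.*
- *The initial set contains at most three outputs of each gate.*
- *If two runs with $\theta s/q$ faults satisfy $X^{1+tL}=\widetilde X^{1+t'L}$, then $t\equiv t'\pmod P$.*

*Proof.* **The code.** For even $h$, let $\Omega=(\mathbb Z/2^{h/2}\mathbb Z)^2$. Consider the eight permutations sending $(a,b)$ to

$$(a\pm2b,b),\quad(a\pm(2b+1),b),\quad(a,b\pm2a),\quad(a,b\pm(2a+1)).$$

Their average has norm at most $5\sqrt2/8$ on functions of mean zero, see [8, Theorem 8.2]. Taking all products of a suitable fixed length gives permutations $\pi_1,\dots,\pi_\Delta$ for which this norm is at most $1/150$, with $\Delta$ an absolute constant.

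Let $\mathcal C_0\subseteq\mathbb F_2^\Delta$ be maximal among the linear codes that contain the all-ones word and have distance greater than $\Delta/25$. Balls of radius $\Delta/25$ around its words cover $\mathbb F_2^\Delta$, so $\dim\mathcal C_0\ge3\Delta/4$.

View $(v,i)\in\Omega\times[\Delta]$ as an edge from the left vertex $v$ to the right vertex $\pi_iv$. Let $\mathcal C$ consist of the words $x:\Omega\times[\Delta]\to\mathbb F_2$ such that

$$(x(v,i))_i\in\mathcal C_0\quad\text{and}\quad(x(\pi_i^{-1}v,i))_i\in\mathcal C_0\qquad\text{for all }v\in\Omega.$$

This code contains the constant words, and counting constraints gives $\dim\mathcal C\ge2^{h-1}\Delta$.

**Correcting errors.** Decode to a nearest word of $\mathcal C_0$ at all left vertices, then at all right vertices, and so on. Suppose that $b\le2^h/100$ vertices decode wrongly in one pass and $b'$ in the next. Each of the latter has at least $\Delta/50$ edges to the former, so the expander mixing lemma gives

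$$\frac{b'}{50}\le\frac{bb'}{2^h}+\frac{\sqrt{bb'}}{150},\qquad\text{whence}\qquad b'\le\frac b2.$$

Thus $t$ passes reduce $a\le2^h/100$ errors to at most $2^{1-t}\Delta a$. In particular, any word is within distance $2^h/100$ of at most one codeword. A bounded number of passes, which we call the *corrector*, divides the number of errors by $8\Delta$. It has bounded depth and $O(2^h)$ gates.

**Reading a bit.** Identify $v=(a,b)\in\Omega$ with $(v_1,\dots,v_h)\in\mathbb F_2^h$ by interleaving the binary digits of $a$ and $b$, least significant first. For every $t$, the first $t$ bits of $\pi_i^{\pm1}v$ depend only on the first $t$ bits of $v$. So, if $\tau_t$ flips bit $t$, then $\tau_t\pi_i^{-1}v$ and $\pi_i^{-1}\tau_tv$ share their first $t$ bits. Consequently, if $x\in\mathcal C$ depends only on $v_1,\dots,v_t$ and $i$, then

$$\partial_tx(v,i):=x(v,i)+x(\tau_tv,i)$$

is a codeword depending only on $v_1,\dots,v_{t-1}$ and $i$.

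Write words as multilinear polynomials in $v$ with coefficients in $\mathbb F_2^\Delta$, and order the monomials $\prod_{t\in W}v_t$ by $\sum_{t\in W}2^t$. At least $\dim\mathcal C/\Delta\ge K:=2^{h-1}$ monomials occur as leading monomials of codewords. Choose $b_1,\dots,b_K\in\mathcal C$ with strictly increasing leading monomials, indexed by sets $W_1,\dots,W_K$. Let $i_j$ be a nonzero coordinate of the leading coefficient of $b_j$.

Given $x=a_1b_1+\dots+a_jb_j$, apply $\partial_t$ for $t\in W_j$ in decreasing order. When $\partial_t$ is applied, the current word involves no variable beyond $v_t$, because its monomials do not exceed what is left of $W_j$. So all intermediate words lie in $\mathcal C$. The last one equals $a_j$ at $(v,i_j)$ for every $v$. Copying this value to all $(v,i)$ gives the constant word $a_j$.

**Counting.** We store $qK$ bits as the coefficients of $q$ codewords $\sum_ja_jb_j$, and we use four working words $x,x',x'',z$. The word $z$ is the carry. Initially $z=1$ and the other three are zero. For each stored word in turn, exchange it with $x$. Then, for $j=K,\dots,1$, produce the constant word $a_j$ in $x'$ as above, and perform the pointwise updates

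$$x\leftarrow x+x'b_j,\qquad x''\leftarrow x''+(x'+z)b_j,\qquad z\leftarrow x'z.$$

At this point $x=0$, and we exchange $x''$ with the emptied stored word. After all $q$ words have been treated, reset the working words.

This program adds one modulo $P=2^{qK}$. It consists of $O(qKh)$ operations, each of bounded depth and with $O(2^h)$ gates. All intended intermediate words are codewords. If every word has at most $a$ errors before an operation, then every word has at most $4\Delta a$ errors after it.

**The circuit.** A *buffer* is a chain of switches carrying a string $\omega\in\{0,1\}^q$. The string is represented by activating exactly the two data wires $(\omega,0)$ and $(\omega,1)$, with labels $0$ and $1$, and exactly one control is meant to be active. By the choice of the sets $O(j)$, a switch can pass $\omega$ on unchanged, shift one bit out onto an ordinary wire, or shift in the label of the active control. One buffer for each position $(v,i)$ holds that position of all $q$ stored words. The working words travel on ordinary wires.

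Each operation of the program is given one *round* of $O(q)$ layers. In a round, we do the following.

1. Apply the operation to the working words, and start new buffers from constants.
2. One stored word at a time, shift it out of the old buffers, make an exchange if the operation calls for it, apply the corrector, and shift the result into the new buffers. Each bit to be shifted in is first converted into two complementary controls.
3. Apply the corrector to the working words, and drop the old buffers.

The rounds are closed into a cycle, and $X^{\rm in}$ encodes the count zero. Each layer has $O(2^h)$ gates and $O(2^{q+h})$ wires. We take the largest even $h$ for which there are at most $s/100$ gates per layer. Then $2^h\asymp s$, which yields the stated sizes.

Count a buffer that does not carry a properly represented string as one error in every stored word. A round is affected by $O(\theta s)$ faults. Each of them changes $O(1)$ positions in any word, because the round consists of bounded-depth pieces of bounded fan-out, of which each word meets $O(1)$, and of parts that only transport bits. Also, a new buffer carries the bits fed to it unless a fault hits it or the gates that supply its initial string and controls.

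Hence, if every word has at most $a$ errors before a round and $4\Delta a+C\theta s\le2^h/100$, every word has at most $a/2+C\theta s$ errors after it. For small $\theta$, induction keeps the number of errors below $2C\theta s\le2^h/100$ forever. So $X^{1+tL}$ determines the $q$ intended codewords, and hence $t$ modulo $P$. □

## 4 Cycles of Exponential Length

Two atoms close to $u\pm\eta w$, with $\eta$ tiny, both look like $u$ to the thresholding step. If both are selected, however, the least-squares step can also use $w$. The next lemma turns this observation into a tight frame. We write $\mathbf 1_j$ for coordinate vectors, $\mathbf 1_O$ for indicator vectors, and $P_Y$ for the orthogonal projection onto $Y$.

**Lemma 5.** *Let $w_1,\dots,w_{n_0}\in\mathbb R^{n_0}\subset\mathbb R^n$ with $n\ge2n_0+2s$, and set $w_j=0$ for $j>n_0$. For $S\subset[n]\times\{\pm\}$ of size $2s$, let $I(S)$ and $J(S)$ be the sets of $j$ occurring in $S$ at least once and twice, respectively. Put*

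$$Y(S)=\operatorname{span}\{\mathbf 1_j:j\in I(S)\}+\operatorname{span}\{w_j:j\in J(S)\}.$$

*For each $\zeta>0$, there is a tight frame $D\in\mathbb R^{n\times2n}$ with $\|\sqrt2D-[I\ \ I]\|_{2\to2}\le\zeta$ and*

$$\|P_{\operatorname{ran}D_S}f-P_{Y(S)}f\|_2\le\zeta\|f\|_2\qquad\text{for all such $S$ and all }f\in\mathbb R^{n_0}.$$

*Proof.* Using a Vandermonde matrix, choose a linear map $\Theta:\mathbb R^{n_0}\to(\mathbb R^{n_0})^\perp$ such that $\Theta x$ has more than $2s$ nonzero entries for all $x\ne0$. Fix $S$, and call $E$ and $Z$ the two summands of $Y(S)$. Write $Z=Z_0\oplus Z_1$ with $Z_0=Z\cap E$. For $t>0$,

$$E\oplus(I+t\Theta)Z=E\oplus\Theta Z_0\oplus(I+t\Theta)Z_1,$$

and all these sums are direct. As $t\to0$, this space tends to the direct sum $E\oplus\Theta Z_0\oplus Z_1=Y(S)+\Theta Z_0$. Since $Y(S)$ splits along $\mathbb R^{n_0}$ and its orthogonal complement, adding $\Theta Z_0$ does not change the projection of $f\in\mathbb R^{n_0}$.

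Fix a small $t$, let $W$ have columns $(I+t\Theta)w_j$, and define

$$D=\tfrac1{\sqrt2}\,[\,M+\eta W\ \ \ M-\eta W\,],\qquad M=(I-\eta^2WW^*)^{1/2}.$$

Then $DD^*=I$. The range of $D_S$ is spanned by $(I+t\Theta)Z$ and by one vector $\mathbf 1_j+O(\eta)$ for each $j\in I(S)$. It therefore tends to $E\oplus(I+t\Theta)Z$ as $\eta\to0$. There are finitely many sets $S$, so the lemma follows. □

The vectors $w_j$ can now be used to implement gates, in the manner of the span programs of [9].

*Proof of Theorem 2.* **Construction.** Take the circuit of Proposition 4, put $r=\lfloor s/100\rfloor$, and number the gates of each layer by indices $i\le r$. Add to each layer $r$ *supply* wires, one for each $i$, as well as $2r$ *clock* wires and $2s$ *filler* wires. Give every wire its own coordinate. Let $o_\ell$ be the vector equal to $1$ on the supply and clock wires of layer $\ell$, to $1/4$ on its fillers, and to $0$ elsewhere. Note that $\|o_\ell\|_2^2\asymp s$ does not depend on $\ell$.

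Let $\kappa$ be a small absolute multiple of $\varepsilon$. On further disjoint sets of coordinates, take:

- vectors $u_0,\dots,u_r$, each constant on its support with entries at most $\kappa/100$, such that $\|u_0\|_2=\|o_\ell\|_2$ and $\|u_i\|_2=1$ for $i\ge1$, using at most $C_\varepsilon s$ coordinates in total;
- coordinate vectors $p_{i,0},p_{i,1}$ for $1\le i\le r$, and one more coordinate vector $\mathbf 1_*$;
- an $r$-dimensional coordinate space $\Gamma_\ell$ for each layer $\ell$.

The number of coordinates is $n_0\le Cq^22^qs^2\ln s+C_\varepsilon s$. Since $s\le n^{1/3}$ and $2^q\le n^{1/4}$, we have $2n_0+2s\le n$ once $s_\varepsilon$ is large. The signal is

$$f=R\sqrt s\,\mathbf 1_*+u_0+\dots+u_r+\frac\kappa2\,(o_1+\mathbf 1_{X^{\rm in}}).$$

For a non-filler wire $j$ of layer $\ell$, set $w_j=\gamma_j+\eta w_j'$, where $\gamma_j\in\Gamma_\ell$ and $w_j'$ is given by the table. All other $w_j$ are zero.

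| Wire $j$ of layer $\ell$ | $w_j'$ |
|---|---|
| clock wire | $t_j(u_0+o_{\ell+1})$ |
| supply wire of a NOT gate $i$ with output set $O$ | $u_i+\mathbf 1_O$ |
| input of a NOT gate with output set $O$ | $\mathbf 1_O$ |
| control input of a switch $i$, with label $\beta$ | $p_{i,\beta}$ |
| data input of a switch $i$, with label $\beta$ | $p_{i,\beta}+\eta(u_i+\mathbf 1_{O(j)})$ |
| any other supply wire | $0$ |

The vectors $\gamma_j$ and scalars $t_j$ are generic. This means that, in each layer, any $r$ vectors among the $\gamma_j$ and the coordinate vectors of $\Gamma_\ell$ are independent, and so are any $r+1$ of the pairs $(\gamma_j,t_j)$ belonging to clock wires.

The parameter $\eta$ is chosen small after everything above has been fixed, so constants in $O(\eta)$ may depend on all the other data. Finally, $D$ is given by Lemma 5, with $\zeta\le\delta$ sufficiently small. Off the coordinate $*$, the signal has $\ell_1$-norm at most $C_\varepsilon s$. So a suitable $R$, depending only on $\varepsilon$, gives

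$$\sigma_s(D^*f)_1/\sqrt s\le\varepsilon\|f\|_2,\qquad\|f\|_2\le C_\varepsilon\sqrt s.$$

**Step 1: the effect of $A$ and $e$.** Split $D^*f$ into blocks of $s$ entries of decreasing modulus. The $\ell_2$-norms of the blocks sum to at most $2\|f\|_2+\sigma_s(D^*f)_1/\sqrt s\le3\|f\|_2$, see [6, Lemma 3]. By (1), every $2s$-synthesis-sparse $g$ thus satisfies

$$|\langle g,(A^*A-I)f\rangle|+|\langle g,A^*e\rangle|\le C\delta\|g\|_2\|f\|_2.\tag{4}$$

Let $\bar f$ be the orthogonal projection of $f$ onto $\operatorname{ran}D_{S^k}$, and let $g=f^k-\bar f$. The normal equations give

$$\|Ag\|_2^2=\langle g,(A^*A-I)(f-\bar f)+A^*e\rangle.$$

By (1) and (4), $\|g\|_2\le C\delta\|f\|_2$. Writing $v(S)=P_{Y(S)}f$, we obtain

$$\|f^k-v(S^k)\|_2\le C\delta\|f\|_2.\tag{5}$$

Next, put $\lambda_k=\mu_k/(1-\mu_k)$, so that $|\lambda_k|\le1/\varepsilon$. Then

$$\frac{g^k}{1-\mu_k}=f^k+\lambda_kf+\lambda_k\big[(A^*A-I)(f-f^k)+A^*e\big].$$

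By (1), (4), and (5), the supports therefore have the following property.

> (∗) For each $k\ge0$, the set $S^{k+1}$ indexes $2s$ largest moduli of a vector $(z,z)+\xi$, where any $s$ entries of $\xi$ have $\ell_2$-norm at most $C_\varepsilon\delta\sqrt s$. Here $z=f/\kappa$ if $k=0$, and $z=v(S^k)+\lambda f$ with $|\lambda|\le1/\varepsilon$ if $k\ge1$.

Call an atom *disturbed* if its entry in $\xi$ exceeds $1/100$ in modulus. For small $c_\varepsilon$, at most $\varphi:=C_\varepsilon\delta^2s$ atoms are disturbed at each step. We choose $c_\varepsilon$ so that $3\varphi\le\theta s/q$, $\varphi<r$, and $\varphi\le\kappa s$.

Call a wire of layer $k$ *active* at time $k$ if it belongs to $J(S^k)$. Call an element of $I(S^k)$ *stray* if it is neither $*$ nor a wire of layer $k$. We prove by induction that any sequence of supports satisfying (∗) has these properties:

1. At each time, there are at most $\varphi$ strays and at most $\varphi$ inactive clock or supply wires.
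2. The active wires of the circuit form a run with $3\varphi$ faults.

**Step 2: the projection.** Assume property 1 at time $k$. More than $r$ clock wires are active, so $Y(S^k)$ contains $\Gamma_k$ and $u_0+o_{k+1}$. It then also contains $w_j'$ for every active wire $j$.

Among the generators of $Y(S^k)$, set aside the nonzero $w_j$ from other layers and the coordinate vectors lying in $\Gamma_\ell$, $\ell\ne k$. They come from strays, so there are fewer than $r$ of them. Up to $O(\eta)$, they are thus fixed independent vectors of $\bigoplus_{\ell\ne k}\Gamma_\ell$. That space is orthogonal to $f$ and to all remaining generators. So discarding these generators changes $v(S^k)$ by $O(\eta)$.

For $i\ge1$, let $H_i$ be the coordinate space formed by the support of $u_i$, by $p_{i,0}$ and $p_{i,1}$, and by the outputs of the gates numbered $i$ in all layers. Let $H_0$ be formed by the support of $u_0$ and by all supply, clock, and filler wires. The remaining span is an orthogonal sum of subspaces $Y_i\subseteq H_i$ and of a coordinate space outside all the $H_i$. We may therefore treat each $H_i$ separately.

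The space $Y_0$ is spanned by selected coordinate vectors and by $u_0+o_{k+1}$, whose support contains at most $\varphi$ selected coordinates. On selected coordinates, $P_{Y_0}f$ agrees with $f$. On the others, it equals

$$\big(\tfrac12+O(\kappa)\big)(u_0+o_{k+1}).$$

For $i\ge1$, the space $Y_i$ is spanned by selected coordinate vectors and by the $w_j'$ of the active wires of gate $i$, its supply wire included. The component of $f$ in $H_i$ is within $\kappa$ of $u_i$, so it suffices to describe $P_{Y_i}u_i$.

Whatever the state of the gate, this vector is at most $\kappa/100+O(\eta)$ in modulus outside the wires of layer $k+1$. There are four kinds of coordinates to check.

- On selected coordinates, it agrees with $u_i$.
- On the unselected part of the support of $u_i$, it is a multiple of $u_i$. The multiplier has modulus at most one, because the unselected part of $P_{Y_i}u_i$ is a projection of the unselected part of $u_i$.
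- At $p_{i,\beta}$, it is $O(\eta)$, because $Y_i$ either is orthogonal to $p_{i,\beta}$ or contains a vector $p_{i,\beta}+O(\eta)$.
- On unselected wires outside layer $k+1$, it vanishes.

Call gate $i$ *regular* if $H_i$ contains no stray, its supply wire is active, and its inputs are in a case for which a behavior is required. For a regular gate, the selected coordinates in $H_i$ are wires of layer $k$, so they are orthogonal to $u_i$ and to the relevant $w_j'$.

For a NOT gate with an active input, we have $u_i\in Y_i$, so $P_{Y_i}u_i=u_i$. For a NOT gate without an active input,

$$P_{Y_i}u_i=\frac{u_i+\mathbf 1_O}{1+|O|}.\tag{6}$$

For a switch, the span of the $w_j'$ has a basis consisting of at most one vector $p_{i,\beta}+O(\eta)$ for each $\beta$, together with $u_i+\mathbf 1_{O(j)}$ if an active data input $j$ matches an active control. Up to $O(\eta)$, the projection is given by (6) with $O=O(j)$ if there is such a match, and is zero otherwise.

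**Step 3: the selection.** For $\kappa/\varepsilon$ and $\eta$ small, Step 2 places the undisturbed entries of $(z,z)+\xi$ within $0.03$ of the following values.

| Coordinate | Value |
|---|---|
| clock and supply wires of layer $k+1$, and outputs that regular gates should activate | at least $1/4$ |
| fillers of layer $k+1$ | $1/8$ |
| all others, except $*$ and the outputs of irregular gates | $0$ |

The fillers provide at least $4s-\varphi\ge2s$ undisturbed atoms. So no undisturbed atom in the last row is selected.

On the other hand, the component of $v(S^k)$ in each $H_i$, $i\ge1$, has squared norm at most $2$. So at most $62$ of its entries exceed $0.18$ in modulus. Consequently, at most $124r+6r+\varphi+2\le2s$ atoms have entries exceeding $0.2$ in modulus, and every undisturbed atom in the first row is selected.

This proves property 1 at time $k+1$. A gate $i$ can misbehave only if $H_i$ contains a stray, its supply wire is inactive, or one of its outputs has a disturbed atom. So at most $3\varphi$ gates misbehave, which is property 2.

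The induction starts in the same way. The vector $f/\kappa$ equals $1/2$ on $X^{\rm in}$ and on the clock and supply wires of layer $1$, equals $1/8$ on its fillers, and is at most $1/100$ elsewhere, except at $*$.

**Step 4: no early return.** Suppose that $\|f^k-f^{k'}\|_2\le\delta\|f\|_2$ with $1\le k<k'$. By (5), $\|v(S^k)-v(S^{k'})\|_2\le C\delta\|f\|_2$. With the constant in (∗) taken large enough from the outset, the spliced sequence

$$S^1,\dots,S^k,S^{k'+1},S^{k'+2},\dots$$

therefore satisfies (∗) too. By property 1, a support determines its layer, so $L$ divides $k'-k$. By property 2, the original and spliced sequences both give runs with $\theta s/q$ faults. These runs eventually agree up to a shift by $k'-k$, so Proposition 4 shows that $P$ divides $(k'-k)/L$. Hence $k'-k\ge LP>2^{cqs}$. □

**Remark.** The factor $1/\sqrt q$ in $\delta$ arises because a buffer holds $q$ bits and takes about $q$ iterations to be repaired. We do not know whether, for general $N$, a period $N^{cs}$ can be forced for all matrices with $\delta^D_{6s}$ below a constant independent of $N$.

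## 5 A Stopping Rule That Works

Waiting for a support to repeat can take exponentially long, but the accuracy (2) is reached early. For $D=I$, this is due to Bouchot, Foucart, and Hitczenko [3]. The extension to tight frames is short. It counts geometrically decreasing subset sums, a device also used in [7].

**Proposition 6.** *Let $D$ be a tight frame and $\mu\in(1/2,3/2)$. Assume, as in [6, Theorem 6], that $\delta=\delta^D_{6s}<1$ satisfies*

$$\varrho:=2\big(|1-\mu|+\mu\delta\big)\sqrt{\frac{1+\delta}{1-\delta}}<1.$$

*Then (2) holds with $f^\flat=f^k$ for all $f$, all $e$, and all $k\ge Cs$. Here the constants depend only on $\mu$ and $\delta$.*

*Proof.* Let $x$ keep $2s$ largest entries of $D^*f$, and put

$$\nu=\frac{\sigma_s(D^*f)_1}{\sqrt s}+\|e\|_2,\qquad E_k=\|Dx-f^k\|_2,\qquad t_k=\|x_{\overline{S^k}}\|_2.$$

Lemma 3 of [6] gives $\|f-Dx\|_2+\|y-ADx\|_2\le C\nu$. Inequality (21) of [6] gives $E_{k+1}\le\varrho E_k+C\nu$. Inequalities (9) and (13) of [6] show that $(D^*g^k)_{S^{k+1}}$ is within $E_k+C\nu$ of $x$, so $t_{k+1}\le E_k+C\nu$. Comparing $f^k$ with $Dx_{S^k}$ in the least-squares problem gives $E_k\le C(t_k+\nu)$. Hence there are constants $p$ and $C'$ such that $t_{k+p}\le t_k/2$ whenever $t_k>C'\nu$.

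Consider $\Psi(t)=\sum_j\min\{1,|x_j|^2/(4t^2)\}\le2s$. If $0<t_{k+p}\le t_k/2$, then

$$\Psi(t_{k+p})-\Psi(t_k)\ge\sum_{j\notin S^k}\frac{3|x_j|^2}{4t_k^2}=\frac34.$$

So $t_k\le C'\nu$ for some $k\le Cs$. At that index $E_k\le C\nu$, and the recursion for $E_k$ preserves a bound of this form from then on. □
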